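\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dGCV}{\mathrm{dGCV}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\boldsymbol{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\title{\bf Uniform Optimality of Distributed Generalized Cross-Validation for Divide-and-Conquer Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed generalized cross-validation (dGCV) selects the penalty parameter of divide-and-conquer kernel ridge regression. Xu, Shang and Cheng proved that the dGCV score tracks the true empirical loss at a fixed penalty, under a condition that keeps the averaged hat matrix bounded. Such a result does not control the penalty that is actually selected. We prove a finite-sample bound that holds simultaneously for all penalties. It applies to every kernel, design, regression function and number of subsets, and needs only four moments of the errors. Asymptotic optimality of the selected estimator follows, with boundedness of the hat matrix relaxed to a requirement on the logarithm of its norm. The requirement disappears when the number of subsets is fixed, and for Gaussian errors a counterexample shows that it is sharp. We also show that the remaining trace condition is necessary for dGCV to track the loss uniformly, and that it can be dropped if the denominator of dGCV is replaced by that of Rice's criterion.
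\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel methods are expensive on large data sets, because an exact fit requires solving a linear system with one equation per observation. A simple remedy is to split the sample, fit each part separately and average the fits. The accuracy of the average depends on a penalty parameter, and this paper concerns its data-driven choice.

Consider observations from the model
\begin{equation}\label{model}
y_i=f_0(x_i)+\eps_i,\qquad i=1,\dots,N,
\end{equation}
with centered errors of variance $\sigma^2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K(\cdot,\cdot)$, and partition the sample into subsets $S_1,\dots,S_m$ of sizes $n_1,\dots,n_m$. The divide-and-conquer kernel ridge regression (d-KRR) estimator of \citet{ZDW15} is
\[
\bar f_\lambda=\frac1m\sum_{k=1}^m\widehat f_{k,\lambda},\qquad
\widehat f_{k,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1{n_k}\sum_{i\in S_k}(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
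\]
\citet{XSC18,XSC19} proposed to choose $\lambda$ by distributed generalized cross-validation (dGCV). Theorem~1 of \citet{XSC19} states that, for a fixed $\lambda$,
\begin{equation}\label{pointwise}
\dGCV(\lambda)-\bar L(\lambda)-\tilde\sigma^2=o_{\PP}\{\bar L(\lambda)\},
\end{equation}
where $\bar L$ is the empirical loss of $\bar f_\lambda$ and $\tilde\sigma^2$ does not depend on $\lambda$. They assume four conditions. Condition C1 bounds the norm of the averaged hat matrix, C2 asks that $N$ times the risk diverge, C3 restricts the weights and the degrees of freedom, and C4 compares two traces. Two questions remain. First, \eqref{pointwise} says nothing about the minimizer of dGCV over a continuum or a growing grid. Second, C1 is verified only when each subset is large relative to the degrees of freedom, whereas a search over $\lambda$ also visits penalties at which the local fits nearly interpolate.

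For $m=1$ the hat matrices are symmetric, commuting and ordered, and uniform results are classical \citep{Li86,Kneip94}; see also \citet{BY20}. For $m\ge2$ these properties fail, and the norm of the hat matrix can be arbitrarily large. Oracle inequalities for general affine estimators \citep{Bellec18,Peng26} assume a finite family with bounded operator norms. Other tuning rules for d-KRR \citep{WLLZ23,Lin24} attain optimal rates up to constants under smoothness and capacity assumptions. Uniform consistency of GCV for the out-of-sample prediction error is known for ridge and kernel ridge regression under assumptions on the features \citep{PWRT21,MS24,Shinkyu26}, and for subsample ensembles in the proportional regime \citep{DPK23,BDKPT23}. There the target includes $\sigma^2$, while \eqref{pointwise} requires accuracy relative to a loss that tends to zero. To our knowledge, \eqref{pointwise} has remained the best guarantee for dGCV.

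In this paper we answer both questions. Theorem~\ref{thm1} bounds the stochastic error of the score by a sublinear function of the realized loss, for all $\lambda$ at once and with no assumption on the kernel. Theorem~\ref{thm2} deduces the uniform version of \eqref{pointwise} and the optimality of the selected penalty. It also gives a modified score that needs no analogue of C4. Theorem~\ref{thm3} shows that our replacement for C1 is sharp for Gaussian errors, by an example in which \eqref{pointwise} holds for every deterministic $\lambda$ and yet dGCV is not optimal.

Section~\ref{sec:krr} describes the averaged hat matrix and Section~\ref{sec:tune} defines the scores. Section~\ref{sec:thry} contains the results, including low-level sufficient conditions, and Section~\ref{sec:disc} discusses their limits. The Appendix contains the proofs.

\section{Kernel Ridge Regression Estimation}\label{sec:krr}

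Order the observations by subset. Let $Y$, $F$ and $\eps$ be the vectors of the $y_i$, $f_0(x_i)$ and $\eps_i$, and let $K$ be the $N\times N$ kernel matrix, with blocks $K_{kl}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. Put
\[
M=\diag(K_{kk}/n_k),\quad V=\diag(n_k^{1/2}I_{n_k}),\quad H=m^{-1}V^{-1}KV^{-1},\quad Q_\lambda=\lambda(M+\lambda I)^{-1}.
\]
The matrices $V$ and $M$ commute. By the representer theorem, the values $\bar f_\lambda(x_i)$ form the vector $A_\lambda Y$, where
\begin{equation}\label{hat}
A_\lambda=m^{-1}K\diag\{(K_{kk}+n_k\lambda I)^{-1}\}=VH(M+\lambda I)^{-1}V^{-1}.
\end{equation}
The block diagonal part of $A_\lambda$ is $(I-Q_\lambda)/m$. The Cauchy--Schwarz inequality in $\mathcal H$ gives $K\preceq m\diag(K_{kk})$, that is,
\begin{equation}\label{order}
0\preceq H\preceq M .
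\end{equation}
Hence the eigenvalues of $A_\lambda$ lie in $[0,1]$, however large its singular values are. The range of $H$ is contained in that of $M$, so $A_\lambda$ extends continuously to $\lambda\in[0,\infty]$. For $0<\lambda'\le\lambda$,
\begin{equation}\label{factor}
A_\lambda=A_{\lambda'}\Theta_{\lambda',\lambda},\qquad \Theta_{\lambda',\lambda}=(M+\lambda'I)(M+\lambda I)^{-1}.
\end{equation}
The symmetric matrix $\Theta_{\lambda',\lambda}$ lies between $0$ and $I$ and decreases in $\lambda$. In particular, $A_\lambda A_\lambda^T$ decreases in $\lambda$.

\section{Tuning Parameter Selection}\label{sec:tune}

Let $W=\diag(w_1,\dots,w_N)$ hold nonnegative weights with sum $N$. We call the weights \emph{block-constant} if they are constant on each $S_k$. Both weighting schemes used by \citet{XSC19} are of this kind. Define
\[
\bar L(\lambda)=\frac1N\sum_{i=1}^Nw_i\{\bar f_\lambda(x_i)-f_0(x_i)\}^2,\qquad
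\RSS(\lambda)=\frac1N\sum_{i=1}^Nw_i\{y_i-\bar f_\lambda(x_i)\}^2,
\]
together with $\tilde\sigma^2=\eps^TW\eps/N$ and $t(\lambda)=\tr(A_\lambda W)/N\in[0,1/m]$. We study the scores
\[
\dGCV(\lambda)=\frac{\RSS(\lambda)}{\{1-t(\lambda)\}^2},\qquad
\dGCV_R(\lambda)=\frac{\RSS(\lambda)}{1-2t(\lambda)},
\]
with $\dGCV_R=\infty$ when $t\ge1/2$. The second score uses the denominator of \citet{Rice84}. It costs the same to compute as dGCV and does not involve $\sigma^2$.

Both scores are governed by the remainder
\[
\mathcal E(\lambda)=\RSS(\lambda)-\bar L(\lambda)-\{1-2t(\lambda)\}\tilde\sigma^2 ,
\]
through the exact identities
\begin{equation}\label{identities}
\dGCV-\tilde\sigma^2=\frac{\bar L-\tilde\sigma^2t^2+\mathcal E}{(1-t)^2},\qquad
\dGCV_R-\tilde\sigma^2=\frac{\bar L+\mathcal E}{1-2t},
\end{equation}
valid for $t<1$ and $t<1/2$ respectively. The main task is therefore to bound $\mathcal E$ uniformly in $\lambda$.

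\section{Asymptotic Properties}\label{sec:thry}

The following condition is in force throughout.
\begin{description}
\item[{[U0]}] The errors are independent of each other and of the design, the partition and the weights. They have mean zero and variance $\sigma^2>0$. For a constant $\kappa\ge1$ and all $i,k,l$, we have $\EE\eps_i^4\le\kappa\sigma^4$, $w_i\le\kappa$ and $n_k\le\kappa n_l$.
\end{description}
The letter $C$ denotes constants that depend only on $\kappa$. In asymptotic statements $\sigma$ and $\kappa$ are fixed, and everything else may vary with $N$ unless we say otherwise.

\subsection{Uniform Optimality of dGCV}

Let
\[
\ell(\lambda)=\sigma^{-2}\|A_\lambda Y-F\|^2 ,
\]
which equals $N\bar L(\lambda)/\sigma^2$ for unit weights. Let $g(\lambda)=\log(e+\|A_\lambda\|)$ for block-constant weights, and $g(\lambda)=1+\|A_\lambda\|$ for other weights. With $\gamma(\lambda)=\min\{m,g(\lambda)\}$, define
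\[
\Gamma(\lambda)=
\begin{cases}
\min\big[\gamma(\lambda)\log\{e\gamma(\lambda)\},\,g(\lambda)\big]&\text{for Gaussian errors and block-constant weights},\\
\gamma(\lambda)\log\{e\gamma(\lambda)\}&\text{otherwise}.
\end{cases}
\]
This function is continuous and nonincreasing, and $1\le\gamma\le\Gamma\le m\log(em)$.

\begin{theorem}\label{thm1}
Fix any kernel, design, partition and $f_0$, and let $z\ge1$. With probability at least $1-Cz^{-1/12}$, simultaneously for all $\lambda\in[0,\infty]$,
\begin{equation}\label{main}
\frac{N|\mathcal E(\lambda)|}{\sigma^2}\le C\Big[r_\lambda^{2/3}+\{r_\lambda\Gamma(\lambda)\}^{1/2}\Big]
\quad\text{and}\quad Nt^2(\lambda)\le Cr_\lambda,
\end{equation}
where $r_\lambda=z+\ell(\lambda)+\Gamma(\lambda)$.
\end{theorem}

See the Appendix for this proof and all later ones. No $\log N$ term appears in \eqref{main}, and the bound involves the realized loss instead of the risk. The distinction matters because, without C1, the loss need not concentrate around the risk.

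Now let $\Lambda=\Lambda_N\subset[0,\infty]$ be any nonempty set of candidates, and put $L_*=\inf_\Lambda\bar L$. Consider the following conditions.
\begin{description}
\item[{[U1]}] $\inf_{\lambda\in\Lambda}\ell(\lambda)/\Gamma(\lambda)\to\infty$ in probability.
\item[{[U2]}] $\sup_{\lambda\in\Lambda}\ell(\lambda)/\{N\bar L(\lambda)\}=O_\PP(1)$.
\item[{[U3]}] $\sup_{\lambda\in\Lambda}t^2(\lambda)/\bar L(\lambda)=o_\PP(1)$.
\end{description}
Condition U1 replaces both C1 and C2. For bounded $m$ it says only that $\inf_\Lambda\ell\to\infty$. Condition U2 is automatic when the weights are bounded away from zero. Condition U3 is a loss version of C4. Write
\[
\delta_N=\sup_{\lambda\in\Lambda}\big[\ell(\lambda)^{-1/3}+\{\Gamma(\lambda)/\ell(\lambda)\}^{1/2}\big],
\]
which is $o_\PP(1)$ under U1.

\begin{theorem}\label{thm2}
Assume U1 and U2.

(a) Suppose that $\sup_\Lambda t=o_\PP(1)$, which is automatic if $m\to\infty$. Then
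\begin{equation}\label{uniform}
\sup_{\lambda\in\Lambda}\frac{|\dGCV(\lambda)-\bar L(\lambda)-\tilde\sigma^2|}{\bar L(\lambda)}=o_\PP(1)
\end{equation}
if and only if U3 holds. In that case every minimizer $\widehat\lambda$ of $\dGCV$ over $\Lambda$ satisfies $\bar L(\widehat\lambda)/L_*\to1$ in probability.

(b) Suppose that $\min(m^{-1},L_*)=o_\PP(1)$. Then, with no condition on $t$, every minimizer $\widehat\lambda_R$ of $\dGCV_R$ over $\Lambda$ satisfies
\[
\bar L(\widehat\lambda_R)/L_*=1+O_\PP\big\{\delta_N+\min(m^{-1},L_*^{1/2})\big\}.
\]
\end{theorem}

For weights bounded away from zero, part (a) with $\Lambda=\{\lambda\}$ contains Theorem~1 of \citet{XSC19}. Indeed, under C1--C3 their Lemmas A.1 and A.2 give $\|A_\lambda\|=O_\PP(1)$ and show that the ratio of loss to risk tends to one. Then C2 implies U1, C3 implies $t=o_\PP(1)$, and C4 implies U3.

\begin{remark}\label{rem1}
Suppose that $K(x,x)\le\bar K$. By \eqref{order}, $H^2\preceq\bar KM$, so \eqref{hat} gives
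\begin{equation}\label{normbound}
\|A_\lambda\|^2\le\kappa\bar K/(4\lambda).
\end{equation}
Take block-constant weights and $\Lambda\subset[N^{-a},\infty]$ for a fixed $a>0$. Then U1 holds for any $m$ as soon as $\inf_\Lambda\ell/(\log N\log\log N)\to\infty$ in probability. No similarity between the subsets is needed.
\end{remark}

\begin{remark}
The two scores can behave very differently. Take the kernel matrix $K=I$, unit weights, equal subset sizes, a fixed $m\ge2$ and $\|F\|^2=N^{1/2}$. Then $A_\lambda=t(\lambda)I$, and dGCV is constant in $\lambda$. On the other hand, $NL_*/N^{1/2}\to1$ in probability for $\Lambda=[0,\infty]$, so part (b) applies.
\end{remark}

\subsection{Sharpness of Condition U1}

For Gaussian errors and unit weights, U1 holds whenever $\ell/\log(e+\|A_\lambda\|)$ diverges uniformly. The next result shows that no constant lower bound on this ratio suffices.

\begin{theorem}\label{thm3}
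Fix $\beta\ge1$. Take $N(0,1)$ errors, unit weights, $\Lambda=[0,\infty]$, and $m\to\infty$ subsets of a common size $n\ge2$. There are designs, kernels bounded by one and regression functions with the following properties.
\begin{enumerate}
\item[(i)] For large $m$, $\min_\Lambda\ell=\beta m$ and $\sup_\Lambda\Gamma\le\sup_\Lambda g\le2m$. Conditions U2 and U3 hold, and $\sup_\Lambda t\le1/N$.
\item[(ii)] Relation \eqref{pointwise} holds along every deterministic sequence of penalties.
\item[(iii)] With probability tending to one, every minimizer $\widehat\lambda$ of $\dGCV$ or of $\dGCV_R$ satisfies $\bar L(\widehat\lambda)\ge\{1+1/(2\beta)\}L_*$.
\end{enumerate}
\end{theorem}

The same example shows that the dependence of $\Gamma$ on $m$ is sharp up to the factor $\log(em)$.

\subsection{Low-level Sufficient Conditions for U1 and U3}\label{sec:low}

In this subsection the weights equal one and all subsets have size $n$. Let $\nu(\lambda)$ be the number of eigenvalues of $M$ that exceed $\lambda$. The proof of Theorem~\ref{thm1} also yields lower bounds on the loss in terms of quantities that do not involve the errors.

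\begin{lemma}\label{lem1}
For $z\ge1$, with probability at least $1-Cz^{-1/12}$, for all $\lambda\in[0,\infty]$,
\[
\sigma^{-2}\|Q_\lambda F\|^2+m^{-2}\nu(\lambda)\le Cr_\lambda,\qquad
\tr(A_\lambda^2)\le C\big[r_\lambda+g(\lambda)\log\{eg(\lambda)\}\big].
\]
\end{lemma}

For the next two results, the $x_i$ are i.i.d.\ from a fixed law $\PP_X$ and independent of the partition. The function $f_0$ is a fixed nonzero element of $L^2(\PP_X)$. The kernel is fixed and bounded, with expansion $K(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$, where $\mu_1\ge\mu_2\ge\dots>0$ is an infinite sequence and the $\psi_j$ are orthonormal in $L^2(\PP_X)$.

\begin{corollary}\label{cor1}
Let $m$ be fixed and $\Lambda=[0,\infty]$. Then U1 holds. If $f_0$ lies in the $L^2(\PP_X)$-closure of $\mathcal H$, then $\bar L(\widehat\lambda_R)/L_*\to1$ in probability.
\end{corollary}

\begin{corollary}\label{cor2}
Suppose that $\mu_j\asymp j^{-\alpha}$ for some $\alpha>1$, that $\sup_j\EE\psi_j^4(x_1)<\infty$, and that $n\ge(\log N)^2$. Let $\Lambda\subset[\lambda_N,\infty]$, where $\lambda_N\ge N^{-a}$ for a fixed $a>0$. If $m\to\infty$ or $N^\alpha\lambda_N\to\infty$, then \eqref{uniform} holds and $\bar L(\widehat\lambda)/L_*\to1$ in probability.
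\end{corollary}

Corollary~\ref{cor1} needs no rate of eigenvalue decay and no bound on the eigenfunctions. Corollary~\ref{cor2} concerns dGCV itself and allows up to $N/(\log N)^2$ subsets. By comparison, the sufficient condition for C1 in \citet{XSC19} requires $n$ to dominate the degrees of freedom of the full-sample fit. Neither corollary requires $f_0\in\mathcal H$.

\section{Discussion}\label{sec:disc}

We have extended the fixed-penalty guarantee for dGCV to the selected penalty, and determined how large the averaged hat matrix may be. As in \citet{XSC19}, the benchmark is the best empirical loss of d-KRR on the given partition. When $m$ is very large, this benchmark may be worse than that of a full-sample fit.

Some questions remain open. We do not claim that the exponents $2/3$ and $1/12$ in Theorem~\ref{thm1} are optimal, and for non-Gaussian errors we do not know whether the factor $\log(e\gamma)$ is needed. When some weights vanish, Theorem~\ref{thm1} still applies, but U2 becomes a real assumption. Joint selection of $\lambda$ and a continuous kernel parameter is not covered, since \eqref{factor} has no analogue there.

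\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We rescale so that $\sigma=1$ and write $\err_\lambda=A_\lambda Y-F$, so that $\ell(\lambda)=\|\err_\lambda\|^2$. Until Theorem~\ref{thm1} is proved, the design, partition and weights are nonrandom. Expanding $\RSS$ gives
\begin{equation}\label{Edec}
N\mathcal E(\lambda)=-2\Delta_\lambda+2(\tilde\sigma^2-1)\tr(A_\lambda W),\qquad
\Delta_\lambda=\eps^TW\err_\lambda-\tr(A_\lambda W).
\end{equation}
The plan is to show that, wherever $\ell(\lambda)\le r$, the matrix $A_\lambda$ has squared Frobenius norm $O(r)$ after $O(\log r)$ nonrandom directions are projected out. Chaining handles what remains, and a deterministic inequality handles the trace in the removed directions.

The first lemma adapts the chaining used for ordered smoothers \citep{Kneip94,BY20}. Its last step is the usual symmetrization for sums of monotone processes \citep{Pollard90}.

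\begin{lem}\label{A1}
Let $\Theta_\lambda$ be a continuous monotone family of symmetric matrices on a compact interval, with $0\preceq\Theta_\lambda\preceq I$. For any fixed $N\times N$ matrix $E$ and vector $v$,
\begin{enumerate}
\item[(i)] $\EE\sup_\lambda|v^T\Theta_\lambda E\eps|^4\le C\|v\|^4\|E\|^4$;
\item[(ii)] $\EE\sup_\lambda\|E\Theta_\lambda\eps\|^4\le C\max_\lambda\{\tr(E\Theta_\lambda E^T)\}^2$;
\item[(iii)] $\EE\sup_\lambda|\eps^TE\Theta_\lambda\eps-\tr(E\Theta_\lambda)|^2\le C\|E\|_F^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z_\lambda$ be a continuous vector-valued process. Suppose that $\|Z_\lambda\|_{L^4}^2\le a(\lambda)$ and $\|Z_\lambda-Z_{\lambda'}\|_{L^4}^2\le|a(\lambda)-a(\lambda')|$ for a continuous monotone function $a$. Divide the range of $a$ dyadically. The largest of the $2^j$ increments at level $j$ has $L^4$ norm at most $2^{j/4}(2^{-j}\max a)^{1/2}$. Summing over $j$,
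\begin{equation}\label{chain}
\EE\sup_\lambda\|Z_\lambda\|^4\le C(\max a)^2 .
\end{equation}
For martingale differences $\xi_j$, Burkholder's inequality gives $\|\sum\xi_j\|_{L^4}^2\le C\sum\|\xi_j\|_{L^4}^2$. Applying it once, and then twice, gives for every matrix $B$
\[
\|B\eps\|_{L^4}\le C\|B\|_F,\qquad \Big\|\sum_{i\ne j}B_{ij}\eps_i\eps_j\Big\|_{L^4}\le C\|B\|_F .
\]
Since $S^2\preceq S$ whenever $0\preceq S\preceq I$, part (i) follows from \eqref{chain} with $a(\lambda)=C\|E\|^2v^T\Theta_\lambda v$. Part (ii) and the off-diagonal terms of (iii) follow with $a(\lambda)=C\tr(E\Theta_\lambda E^T)$.

For the diagonal terms, write the $i$th row of $E$ as $b_iv_i^T$ with $\|v_i\|=1$, and let $\iota_i$ be the $i$th coordinate vector. Then $(E\Theta_\lambda)_{ii}=b_i\{\phi_i^+(\lambda)-\phi_i^-(\lambda)\}$, where
$\phi_i^\pm=(v_i\pm\iota_i)^T\Theta_\lambda(v_i\pm\iota_i)/4$.
These functions take values in $[0,1]$ and are monotone in a common direction. With independent random signs $\omega_i$, symmetrization gives
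\[
\EE\sup_\lambda\Big|\sum_ib_i(\eps_i^2-1)\phi_i^\pm\Big|^2\le4\,\EE\sup_\lambda\Big|\sum_i\omega_ib_i\eps_i^2\phi_i^\pm\Big|^2 .
\]
Apply \eqref{chain} conditionally on $\eps$, with $a=C\sum_ib_i^2\eps_i^4\phi_i^\pm$. The right side is then at most $C\,\EE\sum_ib_i^2\eps_i^4\le C\|E\|_F^2$.
\end{proof}

Small ball bounds like the next one are known; compare \citet{RV15}. We give a short proof under U0 by the classical characteristic function method.

\begin{lem}\label{A2}
There is a constant $c_0=c_0(\kappa)>0$ such that every matrix $B$ with $N$ columns and $\|B\|\le1$ satisfies
\[
\PP(\|B\eps\|^2\le c_0\|B\|_F^2)\le C\exp(-c_0\|B\|_F^2).
\]
For Gaussian errors, also $\PP(\|B\eps\|\le y)\le2y^{\|B\|_F^2}$ for all $y>0$.
\end{lem}

\begin{proof}
For $|u|\le1/\kappa$, Taylor's formula gives $|\EE e^{\mathrm iu\eps_j}|\le1-u^2/2+\kappa|u|^3/6\le e^{-u^2/4}$. Thus $|\EE e^{\mathrm iu\eps_j}|\le e^{-\phi(u)^2/4}$ for all $u$, where $\phi(u)=\min\{|u|,(1/\kappa-|u|)_+\}$ is 1-Lipschitz. Let $\zeta$ be an independent standard Gaussian vector and put $\chi=[\sum_j\phi\{(B^T\zeta)_j\}^2]^{1/2}$. Then
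\[
\EE e^{-\|B\eps\|^2/2}=\EE e^{\mathrm i\zeta^TB\eps}\le\EE e^{-\chi^2/4}.
\]
The columns of $B$ have norm at most one, so $\EE\chi^2\ge c_1\|B\|_F^2$ with $c_1=\EE[\zeta_1^2\mathbf 1\{|\zeta_1|\le1/(2\kappa)\}]$. Also $\chi$ is a 1-Lipschitz function of $\zeta$. The Gaussian Poincar\'e and concentration inequalities give $(\EE\chi)^2\ge c_1\|B\|_F^2-1$ and $\PP(\chi\le\EE\chi/2)\le e^{-(\EE\chi)^2/8}$. Hence $\EE e^{-\chi^2/4}\le Ce^{-c_1\|B\|_F^2/16}$, and Markov's inequality proves the first claim with $c_0=c_1/24$.

For Gaussian errors, let $s_j\le1$ be the singular values of $B$. Since $1+s_j^2y^{-2}\ge(1+y^{-2})^{s_j^2}$,
\[
\EE e^{-\|B\eps\|^2/(2y^2)}=\prod_j(1+s_j^2y^{-2})^{-1/2}\le y^{\|B\|_F^2}.
\]
Markov's inequality proves the second claim.
\end{proof}

The next lemma is deterministic. Part (iii) compares a truncated trace with eigenvalues through a determinant, an idea familiar from operator theory; compare \citet{Kalton98}.

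\begin{lem}\label{A3}
Let $P$ be an orthogonal projection of rank $p$, and put $\eta=\|(I-P)A_\lambda\|_F$. Let $\Sigma=\sum_{j\le p}\log(1+s_j)$, where $s_1\ge s_2\ge\cdots$ are the singular values of $A_\lambda$. Then
\begin{enumerate}
\item[(i)] $\nu(\lambda)\le mp+4m^2\eta^2$;
\item[(ii)] $|\tr(PA_\lambda W)|\le\kappa\min\{p+(mp)^{1/2}\eta,\ p\|A_\lambda\|\}$;
\item[(iii)] for block-constant weights,
\[
\tr\{(A_\lambda W)^2\}\le C(\Sigma+\eta^2),\qquad |\tr(PA_\lambda W)|\le C(\Sigma+\eta\Sigma^{1/2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ be the block diagonal part of $PA_\lambda$. It has rank at most $mp$, and $\|B-(I-Q_\lambda)/m\|_F\le\eta$. The matrix $(I-Q_\lambda)/m$ has $\nu(\lambda)$ eigenvalues above $1/(2m)$, so the Eckart--Young theorem gives (i). If $\Pi$ projects onto the range of $B$, then
\[
|\tr(PA_\lambda W)|=|\tr(\Pi BW)|\le m^{-1}|\tr\{\Pi(I-Q_\lambda)W\}|+\kappa\|\Pi\|_F\,\eta\le\kappa p+\kappa(mp)^{1/2}\eta .
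\]
The other bound in (ii) holds because $P$ has rank $p$.

For (iii), put $A=A_\lambda W/\kappa$. Here $W$ commutes with $M$ and $V$. So $A$ has the same eigenvalues $a_j$ as $SHS$, where $S=\{(M+\lambda I)^{-1}W/\kappa\}^{1/2}$. By \eqref{order}, $0\le a_j\le1$. Choose an orthonormal basis $u_1,\dots,u_N$ whose first $p$ members span the range of $P$ and are left singular vectors of $PA$, in decreasing order. Let $\zeta$ be complex with $|\zeta|\le1$. For $j\le p$ we have $\|u_j^T(I+\zeta A)\|\le1+s_j$. For $j>p$,
\[
\|u_j^T(I+\zeta A)\|^2\le\exp\{2\,\mathrm{Re}(\zeta)\,u_j^TAu_j+|\zeta|^2\|u_j^TA\|^2\}.
\]
Hadamard's inequality therefore gives
\begin{equation}\label{hadamard}
\sum_j\log|1+\zeta a_j|\le\Sigma+\mathrm{Re}(\zeta)\tr\{(I-P)A\}+|\zeta|^2\eta^2/2 .
\end{equation}
Taking $\zeta=\mathrm i$ yields $\sum_ja_j^2\le(2\Sigma+\eta^2)/\log2$, which is the first claim. For real $|\zeta|\le1/2$ we have $\log(1+\zeta a_j)\ge\zeta a_j-\zeta^2a_j^2$. So \eqref{hadamard} implies $\zeta\tr(PA)\le\Sigma+C\zeta^2(\Sigma+\eta^2)$. The choices $\zeta=\pm\frac12\{\Sigma/(\Sigma+\eta^2)\}^{1/2}$ give the second claim when $\Sigma>0$. If $\Sigma=0$, then $PA=0$.
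\end{proof}

The next two lemmas locate the penalties at which the loss can be small. The first excludes large $\lambda$.

\begin{lem}\label{A4}
Let $\mathcal I\subset(0,\infty)$ be a compact interval and let $r\ge1$. With probability at least $1-Cr^{-2}$, every $\lambda\in\mathcal I$ with $\ell(\lambda)\le r$ satisfies $\|Q_\lambda F\|^2\le4\kappa r$.
\end{lem}

\begin{proof}
Put $G_\lambda=\lambda(M-H+\lambda I)^{-1}$. By \eqref{order}, both $G_\lambda$ and $Q_\lambda$ increase in $\lambda$ and lie between $0$ and $I$. From \eqref{hat}, $VG_\lambda V^{-1}(I-A_\lambda)=Q_\lambda$. Apply this identity to $Y$ and use $(I-A_\lambda)Y=\eps-\err_\lambda$ to obtain
\[
Q_\lambda F=(VG_\lambda V^{-1}-Q_\lambda)\eps-VG_\lambda V^{-1}\err_\lambda .
\]
Let $\lambda'$ be the smallest point of $\mathcal I$ with $\|Q_{\lambda'}F\|^2\ge4\kappa r$. If there is none, we are done. Put $v=Q_{\lambda'}F/\|Q_{\lambda'}F\|$. For $\lambda\ge\lambda'$ we have $v^TQ_\lambda F\ge\|Q_{\lambda'}F\|$ and $\|VG_\lambda V^{-1}\|\le\kappa^{1/2}$. Hence
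\[
\kappa^{1/2}\|\err_\lambda\|\ge2(\kappa r)^{1/2}-\sup_{\lambda\in\mathcal I}|v^T(VG_\lambda V^{-1}-Q_\lambda)\eps| .
\]
By Lemma~\ref{A1}(i), the supremum has fourth moment at most $C$. So it is smaller than $(\kappa r)^{1/2}$ with probability at least $1-Cr^{-2}$, and then $\ell(\lambda)>r$ for all $\lambda\ge\lambda'$ in $\mathcal I$.
\end{proof}

To exclude small $\lambda$, fix an orthogonal projection $P_0$ of rank at most one. For $\tau\ge1$ put
\[
X_\lambda=(I-P_0)A_\lambda/\tau,\qquad d_\tau(\lambda)=\tr\{X_\lambda^T(I+X_\lambda X_\lambda^T)^{-1}X_\lambda\}.
\]
Thus $d_\tau$ is the sum of $s^2/(1+s^2)$ over the singular values $s$ of $X_\lambda$. It is continuous, and nonincreasing by \eqref{factor}. Suppose that $d_\tau(\lambda)\le q$. Let $P$ project onto the span of the range of $P_0$ and the left singular vectors of $X_\lambda$ with $s>1$. Then
\begin{equation}\label{split}
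\mathrm{rank}(P)\le2q+1,\qquad\|(I-P)A_\lambda\|\le\tau,\qquad\|(I-P)A_\lambda\|_F^2\le2q\tau^2 .
\end{equation}

\begin{lem}\label{A5}
Let $1\le\tau\le r$, $D\ge1$ and $y>0$, and let $h$ be a fixed vector with $\|h\|^2\le4\kappa r$. Suppose that $\gamma\le r$ and $D\le d_\tau\le2D$ on $[\lambda_0,\lambda_1]\subset(0,\infty)$. Then
\[
\PP\Big\{\min_{\lambda_0\le\lambda\le\lambda_1,\ 0\le\rho\le1}\|X_\lambda(\eps+\rho h)\|\le y\Big\}
\le\frac C{rD}+2(rD)^{12}\sup_B\PP(\|B\eps\|\le y+1/r),
\]
where $B$ ranges over matrices with $\|B\|\le1$ and $\|B\|_F^2\ge D-1$.
\end{lem}

\begin{proof}
Put $J=\lceil(rD)^{12}\rceil$. We shall cut $[\lambda_0,\lambda_1]$ into $J$ intervals. On the $j$th interval we construct nonrandom matrices $T_\lambda$ and $B_j$ such that $\|T_\lambda\xi\|\le\|X_\lambda\xi\|$ for all $\xi$, $\|B_j\|\le1$, $\|B_j\|_F^2\ge D$, and
\begin{equation}\label{osc}
\sum_{j=1}^J\PP(O_j>1/r)\le\frac C{rD},\qquad O_j=\sup_{\lambda,\rho}\|(T_\lambda-B_j)(\eps+\rho h)\| .
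\end{equation}
This suffices. Indeed, let $B_j'$ be $B_j$ followed by the projection onto the orthogonal complement of $B_jh$. Then $\|B_j'\|_F^2\ge D-1$, and $\|X_\lambda(\eps+\rho h)\|\ge\|B_j'\eps\|-O_j$ on the $j$th interval. A union bound gives the lemma. Since $\gamma(\lambda_0)\le r$, one of the following two cases occurs.

\emph{Case 1: $\|A_{\lambda_0}\|\le e^r$.} The function $a(\lambda)=\log\det(I+X_\lambda X_\lambda^T)$ is nonnegative and nonincreasing. The inequality $\log(1+x)\le\{1+\log(1+x)\}x/(1+x)$ gives $a(\lambda_0)\le CrD$. Cut the interval into $J$ pieces on each of which $a$ decreases by $\delta\le CrD/J$. On the $j$th piece $[\lambda',\lambda'']$, put
\[
\Omega=(I+X_{\lambda'}X_{\lambda'}^T)^{-1/2},\qquad B_j=\Omega X_{\lambda'},\qquad T_\lambda=\Omega X_\lambda=B_j\Theta_{\lambda',\lambda}.
\]
Using $1-x\le-\log x$, we have on this piece
\[
\tr\{B_j(I-\Theta_{\lambda',\lambda})B_j^T\}\le\tr\{B_j(I-\Theta_{\lambda',\lambda}^2)B_j^T\}
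=\tr\{I-\Omega(I+X_\lambda X_\lambda^T)\Omega\}\le a(\lambda')-a(\lambda)\le\delta .
\]
Hence $\|(T_\lambda-B_j)h\|^2\le4\kappa r\delta$. Together with Lemma~\ref{A1}(ii) for the family $I-\Theta_{\lambda',\lambda}$, this gives $\EE O_j^4\le Cr^2\delta^2$. The sum in \eqref{osc} is at most $CJr^6\delta^2\le Cr^8D^2/J\le C/(rD)$.

\emph{Case 2: $m\le r$.} Let $\Pi$ be the orthogonal projection of $\mathbb R^{2N}$ onto the column space of $Z=(X_\lambda,I)^T$, and let $T_\lambda$ consist of the first $N$ columns of $\Pi$. Then $T_\lambda^TT_\lambda=X_\lambda^T(I+X_\lambda X_\lambda^T)^{-1}X_\lambda$. So $\|T_\lambda\|\le1$, $\|T_\lambda\|_F^2=d_\tau(\lambda)$ and $\|T_\lambda\xi\|\le\|X_\lambda\xi\|$. We bound the length of the path $T_\lambda$.

Dots denote derivatives in $u=\log\lambda$, and $\widetilde S=\diag(S,0)$ for an $N\times N$ matrix $S$. We have $\dot X_\lambda=-X_\lambda Q_\lambda$, so $\dot Z=-\widetilde Q_\lambda Z$ and $\dot\Pi=-(I-\Pi)\widetilde Q_\lambda\Pi-\Pi\widetilde Q_\lambda(I-\Pi)$. Therefore
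\begin{equation}\label{speed}
\|\dot T_\lambda\|_F\le2\|(I-\Pi)\widetilde Q_\lambda\Pi\|_F,\qquad
\|\widetilde S\Pi\|_F=\|ST_\lambda^T\|_F\le(2D)^{1/2}\|S\| .
\end{equation}
Put $\nu=\nu(\lambda_0)$. Remove from $[\lambda_0,\lambda_1]$ the interval $[\lambda_0,3\lambda_0]$ and the intervals $[b/3,3b]$ for the $\nu$ eigenvalues $b>\lambda_0$ of $M$. By \eqref{speed}, the removed set contributes at most $C(\nu+1)D^{1/2}$ to $\int\|\dot T_\lambda\|_F\,du$. At most $\nu+1$ intervals remain.

Consider one of them. On it, the spectral projection $R$ of $M$ for the eigenvalues below $\lambda$ is constant. The eigenvalues of $Q_\lambda$ are at least $3/4$ on the range of $R$, and at most $1/4$ on its complement. Each eigenvalue of $Q_\lambda-R$ is at most $\min(b/\lambda,\lambda/b)\le1/3$ in modulus, where $b$ is the corresponding eigenvalue of $M$. Considering the nearest $b$ on each side gives $\int\|Q_\lambda-R\|\,du\le2/3$. By \eqref{speed}, replacing $Q_\lambda$ by $R$ thus costs at most $CD^{1/2}$.

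Put $S_0=X_\lambda RX_\lambda^T$ and $S_1=I+X_\lambda(I-R)X_\lambda^T$, and let $\theta_1\ge\dots\ge\theta_N\ge0$ be the eigenvalues of $S_1^{-1}S_0$. The nonzero eigenvalues of $\Pi\widetilde R\Pi$ are those of $(Z^TZ)^{-1}Z^T\widetilde RZ=(S_0+S_1)^{-1}S_0$, whose eigenvalues are $\theta_i/(1+\theta_i)$. Consequently
\[
\sum_i\frac{\theta_i}{1+\theta_i}=\|\widetilde R\Pi\|_F^2\le2D,\qquad
\|(I-\Pi)\widetilde R\Pi\|_F^2=\sum_i\frac{\theta_i}{(1+\theta_i)^2}.
\]
Moreover $\dot S_0\preceq-\frac32S_0$ and $\dot S_1\succeq-\frac12S_1$. So $e^u\,v^TS_0v/v^TS_1v$ is nonincreasing for each $v\ne0$. By the min-max principle, each $e^u\theta_i$ is nonincreasing.

At the left endpoint $u_0$, at most $4D$ of the $\theta_i$ exceed one, and the others sum to at most $4D$. Each index of the first kind contributes at most $\int\min(\theta_i^{1/2},\theta_i^{-1/2})\,du\le4$ to $\int\|(I-\Pi)\widetilde R\Pi\|_F\,du$. The others together contribute at most $\int_{u_0}^\infty(4De^{u_0-u})^{1/2}du=4D^{1/2}$. Adding over all intervals,
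\[
\int_{\log\lambda_0}^{\log\lambda_1}\|\dot T_\lambda\|_F\,du\le C(\nu+1)D\le Cr^4D^2 .
\]
The last step uses $\nu\le m(4D+1)+16m^2D\tau^2$, which follows from \eqref{split} and Lemma~\ref{A3}(i).

Cut the path into $J$ pieces of length $\delta\le Cr^4D^2/J$, and let $B_j$ be the value of $T_\lambda$ at the start of the $j$th piece. Then $O_j\le\int\|\dot T_\lambda\eps\|\,du+\delta\|h\|$, the integral being over that piece. Minkowski's inequality gives $\EE O_j^2\le Cr\delta^2$. The sum in \eqref{osc} is at most $CJr^3\delta^2\le Cr^{11}D^4/J\le C/(rD)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm1} and Lemma~\ref{lem1}}]
It suffices to treat $\lambda$ in a compact interval $\mathcal I\subset(0,\infty)$, with constants independent of $\mathcal I$. We may then let $\mathcal I$ increase and pass to the limit at $0$ and $\infty$. We may also assume $z\ge r_0$ for a large constant $r_0=r_0(\kappa)$. Fix $r\ge r_0$ and consider the random set
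\[
\mathcal G_r=\{\lambda\in\mathcal I:\ell(\lambda)+\Gamma(\lambda)\le r\}.
\]
We shall discard events of total probability at most $Cr^{-1/12}$. If one of the nonrandom intervals defined below is empty, then $\mathcal G_r$ is empty off the discarded events and there is nothing to prove.

\emph{Step 1: the bias.} By Lemma~\ref{A4}, we may assume that $\mathcal G_r$ lies in the nonrandom compact interval
\[
\mathcal I_r=\{\lambda\in\mathcal I:\Gamma(\lambda)\le r,\ \|Q_\lambda F\|^2\le4\kappa r\}.
\]
Put $\lambda_+=\max\mathcal I_r$, $h=Q_{\lambda_+}F$, $b=F-A_{\lambda_+}F$ and $\rho_\lambda=1-\lambda/\lambda_+$. Since $I-\Theta_{\lambda,\lambda_+}=\rho_\lambda Q_{\lambda_+}$, \eqref{factor} gives
\begin{equation}\label{bias}
\err_\lambda=A_\lambda(\eps+\rho_\lambda h)-b,\qquad\lambda\le\lambda_+ .
\end{equation}
Let $P_0$ project onto the span of $b$. Then $\|X_\lambda(\eps+\rho_\lambda h)\|\le r^{1/2}/\tau$ on $\mathcal G_r$.

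\emph{Step 2: the large singular values.} Put $q=\lceil26c_0^{-1}\log r\rceil$, $\tau^2=8r/(c_0q)$ and $y=r^{1/2}/\tau$. For $r_0$ large we have $1\le\tau\le r$, and $(y+1/r)^2\le c_0q/2\le c_0(D-1)$ whenever $D\ge q$. Apply Lemmas~\ref{A5} and~\ref{A2} to the intervals $\{\lambda\in\mathcal I_r:D\le d_\tau(\lambda)\le2D\}$ for $D=q,2q,4q,\dots$. The probability that $\mathcal G_r$ meets one of them is at most
\[
\sum_D\big\{C/(rD)+C(rD)^{12}e^{-c_0D}\big\}\le C/r+Cr^{12}e^{-c_0q/2}\le C/r .
\]
So we may assume that $\mathcal G_r\subset\{\lambda\in\mathcal I_r:d_\tau(\lambda)\le q\}=[\lambda_-,\lambda_+]$. Take the nonrandom projection $P$ of \eqref{split} at $\lambda_-$. Put $E=(I-P)A_{\lambda_-}$ and $\Theta_\lambda=\Theta_{\lambda_-,\lambda}$. Then
\begin{equation}\label{PE}
\mathrm{rank}(P)\le C\log r,\qquad(I-P)A_\lambda=E\Theta_\lambda,\qquad\|E\Theta_\lambda\|_F^2\le\|E\|_F^2\le Cr .
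\end{equation}

For Gaussian errors, apply Lemma~\ref{A5} once more, with $\tau=r$, $y=r^{-1/2}$ and $D=32,64,\dots$. By the second part of Lemma~\ref{A2}, the exceptional probability is at most
\[
\sum_D\{C/(rD)+4(rD)^{12}(2r^{-1/2})^{D-1}\}\le C/r .
\]
So in this case we may also assume that $d_r\le32$ on $\mathcal G_r$. By \eqref{split}, at most $65$ singular values of $A_\lambda$ then exceed $r$ for $\lambda\in\mathcal G_r$.

\emph{Step 3: the stochastic terms.} Put $c_\lambda=\rho_\lambda E\Theta_\lambda h$. By \eqref{bias}, $(I-P)\err_\lambda=E\Theta_\lambda\eps+c_\lambda$ on $[\lambda_-,\lambda_+]$. Hence
\begin{equation}\label{four}
\Delta_\lambda=\eps^TWP\err_\lambda+\{\eps^TWE\Theta_\lambda\eps-\tr(WE\Theta_\lambda)\}+\eps^TWc_\lambda-\tr(PA_\lambda W).
\end{equation}
On $\mathcal G_r$ the first term is at most $r^{1/2}\|PW\eps\|$ in modulus, and this bound has second moment at most $Cr\log r$. By Lemma~\ref{A1}(iii), the supremum of the modulus of the second term has second moment at most $Cr$.

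For the third term, note that for $\lambda'<\lambda$,
\[
\|E(\Theta_{\lambda'}-\Theta_\lambda)h\|\le[\tr\{E(\Theta_{\lambda'}-\Theta_\lambda)E^T\}]^{1/2}\{h^T(\Theta_{\lambda'}-\Theta_\lambda)h\}^{1/2}.
\]
Summing over a partition and using the Cauchy--Schwarz inequality shows that the path $E\Theta_\lambda h$ has length at most $\|E\|_F\|h\|$. The path $c_\lambda$ therefore has length at most $2\|E\|_F\|h\|\le Cr$. The map $c\mapsto c/(r+\|c\|^2)^{1/2}$ is $r^{-1/2}$-Lipschitz. So the image $\bar c_\lambda$ of $c_\lambda$ is a smooth path in the unit ball, has length at most $Cr^{1/2}$, and vanishes at $\lambda_+$. By H\"older's inequality, $Z_1=\sup_\lambda|\eps^TW\bar c_\lambda|$ satisfies
\[
\EE Z_1^4\le4\int_{\lambda_-}^{\lambda_+}\EE\big(|\eps^TW\bar c_\lambda|^3\,|\eps^TW\partial_\lambda\bar c_\lambda|\big)\,d\lambda\le Cr^{1/2}.
\]
By Lemma~\ref{A1}(ii), $Z_2=\sup_\lambda\|E\Theta_\lambda\eps\|$ satisfies $\EE Z_2^4\le Cr^2$. On $\mathcal G_r$ we have $\|c_\lambda\|\le r^{1/2}+Z_2$, and hence $|\eps^TWc_\lambda|\le Z_1(2r^{1/2}+Z_2)$. This bound has second moment at most $Cr^{5/4}$.

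By Markov's inequality, the first three terms of \eqref{four} are at most $r^{2/3}$ in modulus throughout $\mathcal G_r$, off an event of probability $Cr^{5/4-4/3}=Cr^{-1/12}$.

\emph{Step 4: the traces.} Apply Lemma~\ref{A3} with \eqref{PE}, noting that $\Sigma\le Cg\log r$. This gives
\[
|\tr(PA_\lambda W)|\le C\{s+(rs)^{1/2}\}\quad\text{with }s=\gamma(\lambda)\log r .
\]
For Gaussian errors and block-constant weights, Step 2 gives $\Sigma\le65g+C\log^2r$ on $\mathcal G_r$, so we may also take $s=g(\lambda)+\log^2r$. Separating the cases $x\le r^{1/4}$ and $x>r^{1/4}$ shows that
\begin{equation}\label{xlog}
x\log r\le4x\log(ex)+Cr^{1/3},\qquad x\ge1 .
\end{equation}
In all cases we can therefore take $s\le C(\Gamma+r^{1/3})$. Since $\Gamma\le r$ on $\mathcal G_r$, both $|\tr(PA_\lambda W)|$ and $|\Delta_\lambda|$ are at most $C\{r^{2/3}+(r\Gamma)^{1/2}\}$ there.

It also follows that $\tr(A_\lambda W)\le Cr+\|E\|_F\|W\|_F\le Cr+C(Nr)^{1/2}$. Since $\tr(A_\lambda W)\le N$, we get $\tr(A_\lambda W)\le C(Nr)^{1/2}$, that is, $Nt^2\le Cr$. Off an event of probability $Cr^{-1/3}$, Chebyshev's inequality gives $|\tilde\sigma^2-1|\le r^{1/6}N^{-1/2}$. Now \eqref{Edec} yields
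\[
N|\mathcal E(\lambda)|\le C\big[r^{2/3}+\{r\Gamma(\lambda)\}^{1/2}\big],\qquad\lambda\in\mathcal G_r .
\]
On $\mathcal G_r$ we further have $\|Q_\lambda F\|^2\le Cr$ by Step 1, and $\nu(\lambda)\le Cm^2r$ by Lemma~\ref{A3}(i). For unit weights, Lemma~\ref{A3}(iii) and \eqref{xlog} give $\tr(A_\lambda^2)\le C\{r+g\log(eg)\}$.

\emph{Step 5: all levels.} Apply the above with $r=2^jz$ for $j\ge0$. The discarded events have total probability at most $Cz^{-1/12}$. Each $\lambda\in\mathcal I$ belongs to $\mathcal G_r$ for one such $r$ with $r_\lambda\le r<2r_\lambda$. This proves both statements.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm2}}]
Fix $z$. By U1, with probability tending to one, $r_\lambda\le3\ell(\lambda)$ on $\Lambda$. Since $z$ is arbitrary, Theorem~\ref{thm1} and U2 give
\[
\eta_N:=\sup_\Lambda|\mathcal E|/\bar L=O_\PP(\delta_N)=o_\PP(1),\qquad\sup_\Lambda t^2/\bar L=O_\PP(1).
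\]

(a) By \eqref{identities}, uniformly on $\Lambda$,
\[
(\dGCV-\tilde\sigma^2)/\bar L=1-\tilde\sigma^2t^2/\bar L+o_\PP(1).
\]
Since $\tilde\sigma^2\to1$ in probability, \eqref{uniform} is equivalent to U3. If $\eta$ denotes the supremum in \eqref{uniform}, then $(1-\eta)\bar L(\widehat\lambda)\le(1+\eta)\bar L(\lambda)$ for all $\lambda\in\Lambda$. This proves optimality.

(b) For all $\lambda\in\Lambda$ with $\bar L(\lambda)\le2L_*$ we have $t(\lambda)\le t_*$, where $t_*=O_\PP\{\min(m^{-1},L_*^{1/2})\}=o_\PP(1)$. On the event $\{L_*>0,\ \eta_N<1,\ t_*<1/2\}$, \eqref{identities} gives for every such $\lambda$
\[
(1-\eta_N)\bar L(\widehat\lambda_R)\le\dGCV_R(\widehat\lambda_R)-\tilde\sigma^2\le\dGCV_R(\lambda)-\tilde\sigma^2\le\frac{1+\eta_N}{1-2t_*}\bar L(\lambda).
\]
Taking the infimum over these $\lambda$ proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm3}}]
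Let the covariate space consist of $N$ distinct design points. Call one point of each subset \emph{active}, and label the active points $1,\dots,m$. Let the kernel vanish when either argument is inactive, and put
\[
K(l,l)=\delta^l,\qquad K(k,l)=K(l,k)=-m5^{l-k}\delta^l\quad(k<l).
\]
Here $\delta=\delta_m\in(0,1/m]$ is nonrandom and will be taken small enough. The associated correlations are $-m(5\delta^{1/2})^{l-k}$, so for small $\delta$ the kernel is positive semidefinite and bounded by one. Let $f_0$ vanish at the active points and be constant elsewhere, with $\|F\|^2=\beta m$.

The matrix $A_\lambda$ vanishes outside the active coordinates, and we identify it with its active part. Put $s_l=\delta^l/(\delta^l+n\lambda)$. For $k<l$,
\[
(A_\lambda)_{kl}=-5^{l-k}s_l,\qquad(A_\lambda)_{lk}=-(5\delta)^{l-k}s_k,
\]
and the diagonal entries are $s_l/m$. For small $\delta$, the part on and below the diagonal has norm at most $2/m$ for all $\lambda$. Let $\xi\in\mathbb R^m$ be the vector of active errors. Then
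\begin{equation}\label{exloss}
\ell(\lambda)=\beta m+\|A_\lambda\xi\|^2,\qquad N\,\RSS(\lambda)=R_0+\|\xi-A_\lambda\xi\|^2,
\end{equation}
where $R_0=O_\PP(N)$ does not depend on $\lambda$. Part (i) follows from $A_\infty=0$, $\tr(A_\lambda)\le1$ and $\|A_\lambda\|\le m5^m$.

For deterministic $\lambda$ we have $\Delta_\lambda=\xi^TA_\lambda\xi-\tr(A_\lambda)=O_\PP(\|A_\lambda\|_F)$. The bound $\EE e^{-x\|A_\lambda\xi\|^2}\le(1+2x\|A_\lambda\|_F^2)^{-1/2}$, valid for $x>0$, shows that $\|A_\lambda\|_F=O_\PP(\|A_\lambda\xi\|)$. Thus $\Delta_\lambda=O_\PP(\ell^{1/2})=o_\PP(\ell)$, and (ii) follows from \eqref{Edec} and \eqref{identities}.

For (iii), consider $\omega(\lambda)=\sum_l5^ls_l\xi_l$. Put $\lambda_j=\delta^{j+1/2}/n$ and $\zeta_j=\sum_{l\le j}5^{l-j}\xi_l$. At $\lambda_j$ we have $s_l\to\mathbf 1\{l\le j\}$ as $\delta\to0$. So for small $\delta$,
\[
|5^{-j}\omega(\lambda_j)-\zeta_j|\le\|\xi\|/m\quad\text{for all }j\le m\text{ and all }\xi .
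\]
Let $j_0=m-\lceil m^{1/2}\rceil$. The average of $\zeta_j$ over $j_0\le j\le m$ has mean zero and variance $O(m^{-1/2})$. Since $|\xi_j|\le|\zeta_j|+|\zeta_{j-1}|$, the average of $|\zeta_j|$ over this range is at least $\EE|\xi_1|/2-o_\PP(1)$. The positive parts and the negative parts of the $\zeta_j$ therefore each have average at least $\EE|\xi_1|/4-o_\PP(1)$. Hence, with probability tending to one, $\omega$ changes sign and has a zero $\lambda^*\in[\lambda_m,\lambda_{j_0}]$. At this zero,
\[
\xi_k+\sum_{l>k}5^{l-k}s_l\xi_l=(1-s_k)\xi_k-\sum_{l<k}5^{l-k}s_l\xi_l .
\]
The last sums form a vector of norm at most $\|\xi\|\sum_{j\ge1}5^{-j}=\|\xi\|/4$. Also $1-s_k\le\delta^{1/2}$ for $k\le j_0$, so $\sum_k(1-s_k)^2\xi_k^2=o_\PP(m)$. It follows that
\[
\|\xi-A_{\lambda^*}\xi\|\le\{1/4+o_\PP(1)\}m^{1/2}.
\]
Both scores lie between $\RSS$ and $\{1+O(1/N)\}\RSS$. By \eqref{exloss}, every minimizer satisfies $\|\xi-A_{\widehat\lambda}\xi\|^2\le\|\xi-A_{\lambda^*}\xi\|^2+O_\PP(1)$. Therefore $\|A_{\widehat\lambda}\xi\|^2\ge\{9/16-o_\PP(1)\}m$, which proves (iii).
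\end{proof}

For the last two proofs, let $\bar K=\sup_xK(x,x)$. For an integer $p$, let $\Psi_k$ be the $n\times p$ matrix with entries $\psi_j(x_i)$, $i\in S_k$, $j\le p$, and put $G_k=\Psi_k^T\Psi_k/n$. We use
\begin{equation}\label{design}
K_{kk}/n\succeq\mu_p\Psi_k\Psi_k^T/n,\qquad
\|Q_\lambda F\|\ge\frac{\lambda\|F\|}{\bar K+\lambda},\qquad
\frac{\|F\|^2}N\xrightarrow{\PP}\EE f_0^2(x_1)>0 .
\end{equation}

\begin{proof}[{\bf Proof of Corollary~\ref{cor1}}]
Fix $z$ and $R$. Since $\Gamma\le m\log(em)$, there is a constant $R'$ such that, on the event of Lemma~\ref{lem1}, $\ell(\lambda)\le R$ implies $\|Q_\lambda F\|^2+\nu(\lambda)\le R'$. Fix $p>R'$. As $G_1\to I_p$ in probability, \eqref{design} shows that with probability tending to one, $\nu(\lambda)\ge p$ for all $\lambda\le\mu_p/2$ and $\|Q_\lambda F\|^2>R'$ for all $\lambda\ge\mu_p/2$. Since $z$ and $R$ are arbitrary, $\inf\ell\to\infty$ in probability, which is U1.

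Now fix $\lambda>0$. Apply the law of large numbers in Hilbert space to the empirical covariance operator of each subset and to $n^{-1}\sum_{i\in S_k}y_iK(x_i,\cdot)$. It shows that $\bar f_\lambda$ converges in probability in $\mathcal H$, hence in supremum norm, to the population ridge solution. If $f_0$ lies in the closure of $\mathcal H$, this gives
\[
\bar L(\lambda)\xrightarrow{\PP}\sum_j\Big(\frac{\lambda}{\mu_j+\lambda}\Big)^2\langle f_0,\psi_j\rangle_{L^2(\PP_X)}^2 .
\]
The limit tends to zero with $\lambda$. So $L_*=o_\PP(1)$, and Theorem~\ref{thm2}(b) applies.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor2}}]
Here $H=K/N$, and $A_\lambda$ is similar to $B_\lambda=(M+\lambda I)^{-1/2}H(M+\lambda I)^{-1/2}$. In an eigenbasis of $M$ one sees that $\tr(A_\lambda)$ and $\tr(A_\lambda^2)=\|B_\lambda\|_F^2$ are nonincreasing, while $\lambda\tr(A_\lambda)$ is nondecreasing. Splitting the kernel expansion after $J$ terms writes $B_\lambda$ as a sum of two positive semidefinite matrices, the first of rank at most $J$. Since $B_\lambda\preceq I$,
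\begin{equation}\label{tail}
\tr(A_\lambda)\le\min\big[J,\{J\tr(A_\lambda^2)\}^{1/2}\big]+\frac{\theta_J}\lambda,\qquad
\theta_J=\frac1N\sum_{i=1}^N\sum_{j>J}\mu_j\psi_j^2(x_i)=O_\PP(J^{1-\alpha}).
\end{equation}

Let $p=p_N\le n$. By the fourth moment assumption, $m^{-1}\sum_k\tr(G_k)$ has mean $p$ and variance $O(p^2/N)$, and $\EE\tr(G_k^2)\le p+O(p^2/n)=O(p)$. By \eqref{design} and the Cauchy--Schwarz inequality,
\[
\tr(A_{\mu_p})\ge\frac1m\sum_k\tr\{G_k(I+G_k)^{-1}\}\ge\frac{\{m^{-1}\sum_k\tr(G_k)\}^2}{m^{-1}\sum_k\tr(G_k+G_k^2)} .
\]
Thus $p/\tr(A_{\mu_p})=O_\PP(1)$. If $J/p\to\infty$, it follows that $\theta_J=o_\PP\{\mu_p\tr(A_{\mu_p})\}$. By \eqref{tail} and the monotonicity of $\lambda\tr(A_\lambda)$, with probability tending to one,
\begin{equation}\label{ratio}
\{\tr(A_\lambda)\}^2\le4J\tr(A_\lambda^2)\quad\text{for all }\lambda\ge\mu_p .
\end{equation}
Using this at $\lambda=\mu_p$, together with the monotonicity of $\tr(A_\lambda^2)$, gives
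\begin{equation}\label{small}
\sup_{\lambda\le\mu_p}p^2/\tr(A_\lambda^2)=O_\PP(J).
\end{equation}

First take $p=\lfloor(\log N)^2\rfloor$ and $J=p\lceil\log\log N\rceil$. Use \eqref{small} for $\lambda\le\mu_p$ and \eqref{design} for $\lambda\ge\mu_p$. This gives
\[
\inf_\lambda\{\|Q_\lambda F\|^2+\tr(A_\lambda^2)\}/(\log N\log\log N)\to\infty\quad\text{in probability}.
\]
By \eqref{normbound}, $\Gamma\le g\log(eg)=O(\log N\log\log N)$ uniformly on $\Lambda$. Lemma~\ref{lem1} with $z=\log N$ now shows that U1 holds and that $\sup_\Lambda\tr(A_\lambda^2)/\ell(\lambda)=O_\PP(1)$.

Next take $p=\min(n,\lceil\lambda_N^{-1/\alpha}\rceil)$, which is $o(N)$ by assumption, and $J=\lceil(pN)^{1/2}\rceil$. We have $\sup_\Lambda\tr(A_\lambda)=O_\PP(p)$. Indeed, if $p=n$ this follows from $t\le1/m$, and otherwise \eqref{tail} gives $\tr(A_{\lambda_N})\le p+\theta_pp^\alpha$. Hence $\sup_\Lambda t=o_\PP(1)$. Moreover, \eqref{ratio} and \eqref{small} give $\{\tr(A_\lambda)\}^2\le O_\PP(J)\tr(A_\lambda^2)$ uniformly on $\Lambda$. Therefore
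\[
\sup_\Lambda\frac{t^2}{\bar L}=\sup_\Lambda\frac{\{\tr(A_\lambda)\}^2}{N\ell(\lambda)}=O_\PP(J/N)=o_\PP(1).
\]
So U3 holds, and Theorem~\ref{thm2}(a) applies.
\end{proof}

\end{document}
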